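# THE WORST CASE OF THE ADAPTIVE LONG STEP ALGORITHM IN THE LOGARITHMIC BARRIER NEIGHBORHOOD

Claude

*Autonomous unpublished manuscript*

Salahi's adaptive long step algorithm for linear optimization computes its barrier parameter from the arithmetic mean $\mu_g$ and the geometric mean $\mu_h$ of the complementarity products. His rule needs only $\mu_g\le\tau\mu_h$, but the steps are confined to the much smaller negative infinity norm neighborhood. We determine what happens if the longest step preserving $\mu_g\le\tau\mu_h$ is taken instead. For fixed $\tau>1$ and large $n$, the algorithm stops after $O(n^4\tau^{n/3}\log\frac{(x^0)^Ts^0}{\epsilon})$ iterations. Conversely, there are problems with real data, and starting points on the boundary of the neighborhood, for which it needs $\Omega(\tau^{n/3}\log\frac{(x^0)^Ts^0}{\epsilon})$ iterations. Thus every digit of accuracy can cost exponentially many iterations, and the exponent $n/3$ is exact.

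*Keywords:* linear optimization, interior point methods, long step algorithms, logarithmic barrier, worst case complexity

*Classification:* 90C05, 90C51

## 1. INTRODUCTION

We study the pair of linear optimization problems

$$\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\qquad \text{(D)}\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$ and $n\ge3$. The set $\mathcal F^0$ of feasible triples with $x,s>0$ is assumed nonempty. Products and quotients of vectors are componentwise, $e$ is the vector of ones, and

$$\mu_g=\frac{x^Ts}{n},\qquad \mu_h=(x_1s_1\cdots x_ns_n)^{1/n},\qquad w=\frac{xs}{\mu_g}.$$

A long step algorithm chooses a barrier parameter $\mu=\sigma\mu_g$ and solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu e-xs. \tag{1}$$

It then moves as far as a given neighborhood of the central path permits. The usual neighborhood is $\mathcal N_\infty^-(\gamma)=\{(x,y,s)\in\mathcal F^0:w\ge\gamma e\}$. It leads to $O(nL)$ iterations [12], where throughout $L=\log\frac{(x^0)^Ts^0}{\epsilon}\ge1$.

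Salahi [8] fixes $\tau>1$ and takes for $\mu$ the smaller root $\mu_t$ of

$$\frac{\mu_g}{\mu}+\log\frac{\mu}{\mu_h}=\tau. \tag{2}$$

Whenever $\mu_g\le\tau\mu_h$, this root exists and satisfies $\frac1{2\tau}\le\frac{\mu_t}{\mu_g}\le\frac1\tau$. If $\mu_g=\tau\mu_h$, then $\mu_t=\mu_g/\tau$ [8, Lemmas 2.2 and 2.3]. His algorithm, however, runs in $\mathcal N_\infty^-(1/\tau)$, which is a small part of the region $\mu_g\le\tau\mu_h$. It is natural to ask whether the measure that chooses the barrier parameter can also control the step.

To state the answer, let $\psi(t)=t-1-\log t$ and

$$\Psi(w)=\sum_{i=1}^n\psi(w_i)=n\log\frac{\mu_g}{\mu_h}. \tag{3}$$

This is twice the logarithmic barrier proximity $\Phi(x,s,\mu_g)$ of [8]. We call

$$\mathcal G(\delta)=\{(x,y,s)\in\mathcal F^0:\Psi(w)\le\delta\} \tag{4}$$

the logarithmic barrier neighborhood. The region $\mu_g\le\tau\mu_h$ is $\mathcal G(n\log\tau)$. Let $T$ be the worst case number of iterations of the adaptive algorithm in this region, taken over all real data and all starting points in the region. We prove that, for large $n$,

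$$C_1\,\tau^{n/3}L\ \le\ T\ \le\ C_2\,n^4\,\tau^{n/3}L, \tag{5}$$

where $C_1,C_2>0$ depend only on $\tau$. Similarly, for a fixed $\sigma\in(0,1)$ and large $n$ and $\delta$, the worst case in $\mathcal G(\delta)$ is $\exp(\delta/3)L$ up to a factor polynomial in $n$ and $\delta$.

The function (3) goes back to Tanabe [9], and several polynomial algorithms rely on it. Mizuno and Nagasawa [5] and Tunçel [11] take steps within level sets of a potential function, with parameters that keep $\Psi$ small. Nesterov [7] takes long predictor steps in such neighborhoods and then recenters. The potential reduction method of Kojima, Mizuno and Yoshise [4] (see also [12, Chapter 4]) can use direction (1) with $\sigma=1/\tau$, and needs only $O(nL)$ iterations from any point of $\mathcal G(n\log\tau)$. Hence the lower bound in (5) is caused by the longest step rule.

As for lower bounds, Todd and Ye [10] showed that long step algorithms may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Mut and Terlaky [6] obtained every exponent below $1/2$ for a predictor-corrector algorithm. The exponential bounds of Allamigeon et al. [1] use exponentially many digits of accuracy. The failures found by Cartis [2] concern a direction with a second order corrector. We know of no earlier exponential lower bound, and no sharp upper bound, for longest steps in (4).

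We now fix notation. The three smallest components of $w$ are $\omega_1\le\omega_2\le\omega_3$. Since $e^Tw=n$ and $\psi(t)\ge\max\{0,-1-\log t\}$, every point of $\mathcal G(\delta)$ satisfies

$$\exp(-\delta-1)\le\omega_1\le1,\qquad\omega_3\le3,\qquad\omega_1\omega_2\omega_3\ge\exp(-\delta-3). \tag{6}$$

Consider a step $\alpha\in(0,1]$ along (1), with $0<\sigma<1$, that ends in $\mathcal F^0$. Primes refer to the next iteration. Put

$$u=\frac{\alpha\Delta x}{x},\quad v=\frac{\alpha\Delta s}{s},\quad h=wuv,\quad\rho=1-\alpha+\alpha\sigma,\quad\theta=\frac{\alpha\sigma}{\rho}.$$

Then $u,v>-e$, $\mu_g'=\rho\mu_g$, and

$$w(u+v)=\alpha(\sigma e-w),\qquad e^Th=0,\qquad\rho w'=w(e+u)(e+v). \tag{7}$$

Consequently

$$w'=\hat w+h/\rho,\qquad\text{where }\ \hat w=(1-\theta)w+\theta e. \tag{8}$$

Let $h^+,h^-\ge0$ be the positive and negative parts of $h$, and let $g=e^Th^+=e^Th^-$. So $g$ is the amount that the second order term transfers between components of $w$. The following standard estimate will be used repeatedly.

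**Lemma 1.1.** If $0<\ell\le3$ and $w_j\ge\ell$ for all $j\in J$, then

$$4\sum_{j\in J}h_j^+\le\sum_{j\in J}w_j(u_j+v_j)^2\le\frac{4n\alpha^2}{\ell}.$$

Moreover, $g\le n\alpha^2/\omega_1$ and $g\le n$.

P r o o f. We have $4u_jv_j\le(u_j+v_j)^2$, and $w_j(u_j+v_j)^2\le\alpha^2(1/\ell+w_j)$ by (7). Summation gives the first claim, and $\ell=\omega_1$ gives the second. The third holds because $w'>0$ implies $h^-\le\rho\hat w$. □

## 2. ADAPTIVE LONG STEP ALGORITHM IN THE BARRIER NEIGHBORHOOD

We analyze the following scheme. The adaptive algorithm is the case $\delta=n\log\tau$, $\mu=\mu_t$, $\sigma_1=\frac1{2\tau}$ and $\sigma_2=\frac1\tau$.

> **Algorithm.**
>
> A neighborhood parameter $\delta\ge1$ and bounds $0<\sigma_1\le\sigma_2<1$;
> an accuracy $\epsilon>0$ and a point $(x^0,y^0,s^0)\in\mathcal G(\delta)$.
>
> **while** $x^Ts\ge\epsilon$
>
> - Choose $\sigma\in[\sigma_1,\sigma_2]$ and solve (1) with $\mu=\sigma\mu_g$.
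> - Find the largest $\alpha\le1$ with $(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)\in\mathcal G(\delta)$, and move to this point.
>
> **end**

The largest step exists by (6). It is positive because, by (8) and convexity, the derivative of $\Psi$ at $\alpha=0$ is at most $-\sigma\Psi(w)$. If $\alpha<1$, then $\Psi(w')=\delta$.

Our aim is to show that very short steps cannot follow each other for long. Put

$$\Lambda=3200\,n/\sigma_1.$$

The first lemma describes a step that is short compared with $\omega_2$. Such a step makes a large transfer to the smallest component.

**Lemma 2.1.** Suppose that $\Lambda\alpha\le\omega_2$, and let $w_i=\omega_1$. Then

$$\omega_1<\alpha\sigma,\qquad g\ge\frac{\omega_2}{48}\ge n\alpha,\qquad h_i\ge\frac g2.$$

P r o o f. We have $\alpha<1/6$, so $\Psi(w')=\delta$. The hypothesis and Lemma 1.1 give

$$n\alpha\le\frac{\sigma\omega_2}{3200},\qquad h_i^-\le\sum_{j\ne i}h_j^+\le\frac{n\alpha^2}{\omega_2}\le\frac{\alpha\sigma}{3200}. \tag{9}$$

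Let $\Gamma=\delta-\Psi(\hat w)$ and $R=\alpha\sigma/(\omega_1+\alpha\sigma)$. By convexity, $\psi(\hat w_j)\le(1-\theta)\psi(w_j)$ for all $j$. Hence $\Gamma\ge\theta\delta\ge\theta$, and also

$$\Gamma\ge\psi(w_i)-\psi(\hat w_i)=\log\Big(1-\theta+\frac\theta{\omega_1}\Big)-\theta(1-\omega_1)\ge\log\Big(1+\frac\theta{\omega_1}\Big)-2\theta.$$

Together these yield $3\Gamma\ge\log(1+\alpha\sigma/\omega_1)\ge R$.

We claim that $g\ge R\omega_2/24$. To prove this we may assume $g\le\omega_2/4$. We have $\rho\hat w_j\ge\omega_2/2$ for $j\ne i$, and $\rho\hat w_i\ge(\omega_1+\alpha\sigma)/2$. In view of (9), all ratios $h_j^-/(\rho\hat w_j)$ are therefore at most $1/2$, and

$$\frac R3\le\Gamma=-\sum_j\log\Big(1+\frac{h_j}{\rho\hat w_j}\Big)\le2\sum_j\frac{h_j^-}{\rho\hat w_j}\le\frac{4g}{\omega_2}+\frac R{800}.$$

This proves the claim.

On the other hand, $g\le n\alpha^2/\omega_1\le\alpha\sigma\omega_2/(3200\,\omega_1)$. Comparing the two bounds gives $\omega_1<\alpha\sigma$. Thus $R>1/2$ and $g\ge\omega_2/48$. The remaining assertions follow from (9). □

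The next lemma is the main tool. It uses the orthogonality of the primal direction of one iteration and the dual direction of the next.

**Lemma 2.2.** Suppose that $\alpha\le1/6$ and $\Lambda\alpha'\le\omega_2'$. Let $w_i'=\omega_1'$, and suppose that $w_i'<w_i/4$. Then

$$g'\le400\,(Q+Q^2)(g+n\alpha),\qquad\text{where }\ Q=\frac{\alpha'}{w_i+\alpha\sigma}.$$

P r o o f. By (7), $(1+u_i)(1+v_i)<1/4$. The roles of $x$ and $s$ are symmetric, so we may assume $u_i<-1/2$. The equation $\Delta x^T\Delta s'=0$ reads

$$\sum_jw_ju_j(1+v_j)v_j'=0. \tag{10}$$

Consider first the $i$-th term. By Lemma 2.1 and (7),

$$w_i'u_i'v_i'\ge g'/2>0,\qquad 0<w_i'(u_i'+v_i')\le\alpha'.$$

So $u_i'$ and $v_i'$ are positive, and $v_i'\ge g'/(2\alpha')$. Furthermore,

$$w_i(1+v_i)=(1-\alpha-u_i)w_i+\alpha\sigma\ge w_i+\alpha\sigma.$$

The $i$-th term of (10) thus has absolute value at least $g'/(4Q)$.

For $j\ne i$ we have $u_j'+v_j'\le\alpha'/\omega_2'\le1$, so $|v_j'|\le2$. Lemmas 1.1 and 2.1 also give

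$$\sum_{j\ne i}w_j'(v_j')^2\le\sum_{j\ne i}w_j'(u_j'+v_j')^2+2h_i'\le3g'.$$

If $u_j<-1/2$, then $v_j\ge-\alpha-u_j>1/3$, so $1+v_j\le4v_j$. The $j$-th term of (10) is then at most $8h_j^-$ in absolute value. All such terms together contribute at most $8g$.

If $u_j\ge-1/2$, put $\lambda_j=u_j/(1+u_j)$, so that $|\lambda_j|\le\min\{1,2|u_j|\}$. The $j$-th term equals $\rho w_j'\lambda_jv_j'$, and

$$\rho w_j'\lambda_j^2=\lambda_j\big(\alpha(\sigma-w_j)-w_jv_j+h_j\big)\le\alpha|\sigma-w_j|+3|h_j|.$$

The right-hand sides sum to at most $6G$, where $G=g+n\alpha$. By the Cauchy–Schwarz inequality, these terms contribute at most $\sqrt{18Gg'}\le5\sqrt{Gg'}$.

Now (10) gives

$$g'\le32QG+20Q\sqrt{Gg'}\le32QG+200Q^2G+g'/2,$$

and the lemma follows. □

Let $N_0=\lceil\log_2(48n)+2(\delta+1)\rceil+1$.

**Corollary 2.3.** Let $\ell>0$. If two consecutive iterations both satisfy

$$\Lambda\alpha\le\ell\le\omega_2, \tag{11}$$

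then $g'\le g/2$. Moreover, (11) cannot hold with the same $\ell$ in $N_0$ consecutive iterations.

P r o o f. Let $w_i'=\omega_1'$. By Lemma 2.1, $w_i'<\alpha'\le\ell/\Lambda$. By the same lemma, the first of the two steps raises the smallest component of $w$ to at least $g/2\ge\ell/96$. So $i$ is a different index, and $w_i\ge\ell$. Lemma 2.2 applies with $Q\le1/\Lambda$ and $g+n\alpha\le2g$. It gives $g'\le1600g/\Lambda\le g/2$.

The last assertion holds because (11) implies $\exp(-\delta-1)/48\le g\le n$. □

**Corollary 2.4.** If $\alpha,\alpha'\le\beta\le1/6$ and $\Lambda\alpha'\le\omega_2'$, then

$$g'\le\frac{800\,n\beta^2}{\sigma_1^2\,\omega_1}.$$

P r o o f. If $\omega_1'\ge\omega_1/4$, this follows from Lemma 1.1. Otherwise Lemma 2.2 applies, with

$$Q\le\frac{\beta}{\sigma_1(\alpha+\omega_1)},\qquad g+n\alpha\le\frac{n\alpha(\alpha+\omega_1)}{\omega_1}.$$

Both $Q(g+n\alpha)$ and $Q^2(g+n\alpha)$ are then at most $n\beta^2/(\sigma_1^2\omega_1)$. □

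**Theorem 2.5.** Let

$$\beta=\frac{\exp(-\delta/3)}{10\Lambda},\qquad N_1=N_0\Big\lceil\frac{4\Lambda(\delta+1)}{\sigma_1}\Big\rceil.$$

Among any $2N_0+N_1$ consecutive iterations of the Algorithm, at least one has $\alpha>\beta$.

P r o o f. Consider a block of consecutive iterations with $\alpha\le\beta$. Put $M=\omega_1+\omega_2$. Call an iterate *low* if $M<2\Lambda\beta$, and *high* otherwise. Note that $2\Lambda\beta<1/5$. High iterates satisfy (11) with $\ell=\Lambda\beta$, so every run of high iterates has fewer than $N_0$ members.

At a low iterate, (6) gives $\omega_1\omega_3\ge\exp(-\delta-3)/(2\Lambda\beta)>24\Lambda^2\beta^2$. Since $\omega_1<\Lambda\beta$, we obtain from this and Lemma 1.1

$$\omega_3>24\Lambda\beta,\qquad g\le\frac{800\,n\beta^2}{\sigma_1^2\,\omega_1}\le\frac{\omega_3}{100}. \tag{12}$$

We need two consequences of (8), valid throughout the block. First,

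$$\min\{w_j',1\}\ge\min\{w_j,1\}-2g\qquad\text{for all }j. \tag{13}$$

Second, let $I$ be a pair of indices such that $w_j\ge\Lambda\beta$ for all $j\notin I$. Lemma 1.1 gives $\sum_{j\in I}h_j\ge-n\alpha^2/(\Lambda\beta)\ge-\alpha\sigma/2$. Hence

$$\sum_{j\in I}w_j'\ge(1-\theta)\sum_{j\in I}w_j+\frac32\theta. \tag{14}$$

*A run of low iterates has at most $N_1$ members.* At a low iterate, let $I$ index the two smallest components. By (6), (12) and (13), the components of $w'$ outside $I$ are at least $\omega_3/3-\omega_3/50>6\Lambda\beta$. Together with (14), this gives

$$M'\ge M+\sigma_1\alpha.$$

Now take $N_0$ consecutive low iterates, the first with $M=M_0$. All of them have $\omega_2\ge M_0/2$. By Corollary 2.3, one of them has $\alpha>M_0/(2\Lambda)$. So these $N_0$ steps multiply $M$ by at least $1+\sigma_1/(2\Lambda)\ge\exp(\sigma_1/(4\Lambda))$. Since $M\ge\exp(-\delta-1)$, after $N_1$ low iterates we have $M\ge1$, and the run has ended.

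*If iterate $k$ is low and iterate $k+1$ is high, then all later iterates of the block are high.* Let $I$ index the two smallest components at iterate $k$, and let $W$ be the value of $\omega_3$ there. Suppose that iterates $k+1,\dots,l$ are high. By (12) and Corollary 2.4, the transfers $g_k$ and $g_{k+1}$ are at most $W/100$. Corollary 2.3 then gives

$$g_k+\dots+g_l\le3W/100.$$

By (13), at iterates $k,\dots,l+1$ every component outside $I$ is at least $W/3-6W/100>6\Lambda\beta$. The sum of the components in $I$ is at least $2\Lambda\beta$ at iterate $k+1$. By (14), it remains so through iterate $l+1$. Thus iterate $l+1$ is high, and the assertion follows by induction.

The block therefore consists of at most three runs, in the order high, low, high. Its length is less than $2N_0+N_1$. □

**Theorem 2.6.** The Algorithm stops after

$$O\big(n^2\delta(\delta+\log n)\exp(\delta/3)\,L\big)$$

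iterations, where the constant depends only on $\sigma_1$ and $\sigma_2$.

P r o o f. The gap never increases. By Theorem 2.5, any $2N_0+N_1=O(n\delta(\delta+\log n))$ consecutive iterations multiply it by at most $1-(1-\sigma_2)\beta$. Finally, $1/\beta=O(n\exp(\delta/3))$. □

## 3. WORST CASE EXAMPLES

In this section we construct runs in which every step has the order of a small number $t$. At each iterate, one component of $w$ has order $t^2$, another has order $t$, and the rest stay away from zero. A step restores the first, lowers the second to order $t^2$, and lowers a new component to order $t$. Hence $\exp(-\delta)$ has order $t^3$.

The coordinates of the iterates will be cyclic shifts of periodic sequences. Cyclic shifts are used in a similar way in [3] to study cycles of first order methods.

Fix $\sigma\in(0,1)$ and an even number $K$ with $12\le K<n$. Number the variables $x_0,\dots,x_{n-1}$. Given numbers $d_1,d_3,\dots,d_{K-1}$, consider the problem

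$$\min\sum_{i=K}^{n-1}x_i\quad\text{subject to}\quad\sum_{i\text{ even}}x_i=K,\qquad x_i+\sum_{j\text{ odd}}d_jx_{i+j}=0\ \ (i\text{ odd}),\qquad x\ge0. \tag{15}$$

The equations involve only $x_0,\dots,x_{K-1}$, with indices taken modulo $K$. They are linearly independent.

For $t\ge0$, let $\sigma\alpha_k=t$ for even $k$ and $\sigma\alpha_k=2t$ for odd $k$. Put $\rho_k=1-\alpha_k+\sigma\alpha_k$ and $\mu_g^k=\rho_0\cdots\rho_{k-1}$. Given sequences $p,q,\bar p,\bar q$ of period $K$, define

$$(x_i^k,s_i^k)=\begin{cases}(p_{k+i},\ \mu_g^kq_{k+i}),&i<K\text{ even},\\(\bar p_{k+i},\ \mu_g^k\bar q_{k+i}),&i<K\text{ odd},\\(\mu_g^k,\ 1),&i\ge K.\end{cases} \tag{16}$$

With all sums taken over one period, we require

$$\bar p_l=-\sum_{j\text{ odd}}d_jp_{l+j},\qquad q_l=1+\sum_{j\text{ odd}}d_j\bar q_{l-j}\qquad\text{for all }l, \tag{17}$$

$$\sum_{l\text{ even}}p_l=\sum_{l\text{ odd}}p_l=K. \tag{18}$$

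The Newton system leads to the equations

$$p_{l+1}q_l+\rho_l\,p_lq_{l+1}=(2-\alpha_l)p_lq_l+\sigma\alpha_l, \tag{$E_l$}$$

$$\bar p_{l+1}\bar q_l+\rho_{l+1}\,\bar p_l\bar q_{l+1}=(2-\alpha_{l+1})\bar p_l\bar q_l+\sigma\alpha_{l+1}. \tag{$\bar E_l$}$$

We call $(d,p,q,\bar p,\bar q)$ a *pattern* for $t$ if it satisfies (17), (18), all $E_l$, and $\bar E_1,\dots,\bar E_{K-2}$.

**Lemma 3.1.** Every pattern also satisfies $\bar E_{-1}$ and $\bar E_0$. If $0<2t\le\sigma$ and $p,q,\bar p,\bar q>0$, then the points (16) are strictly feasible for (15) and its dual, with gap $n\mu_g^k$. Moreover, point $k+1$ is obtained from point $k$ by the step $\alpha_k$ along (1) with $\mu=\sigma\mu_g^k$.

P r o o f. By (17) and (18), $x^k$ satisfies the primal equations. In its first $K$ components, $s^k/\mu_g^k$ equals the first row of the constraint matrix plus the combination of the other rows with coefficients $\bar q_{k+i}$. So the dual equations hold for a suitable $y^k$, and

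$$\sum_{i<K}x_i^{k'}s_i^k=K\mu_g^k\qquad\text{for all }k,k'.$$

The last equation of (1), for a step $\alpha_k$, takes the form

$$x_i^{k+1}s_i^k+x_i^ks_i^{k+1}=(2-\alpha_k)x_i^ks_i^k+\sigma\alpha_k\mu_g^k.$$

This holds for $i\ge K$. For $i<K$ it is $E_{k+i}$ or $\bar E_{k+i}$. The sum of these $K$ equations reduces to the identity $1+\rho_k=2-\alpha_k+\sigma\alpha_k$. Exactly one of them was omitted from the definition of a pattern, namely $\bar E_{-1}$ for even $k$ and $\bar E_0$ for odd $k$. It therefore follows from the others. □

We first treat the limiting case $t=0$, which does not depend on $\sigma$. For $(a,V)$ near $(-1/3,1)$, set

$$d_1=a,\qquad d_3=d_5=\dots=d_{K-5}=\frac{2V}{K-6},\qquad d_{-3}=-\frac12,\qquad d_{-1}=-1.$$

Let $\bar q_0=1$, and let the other entries of $\bar q$ be zero. By (17), $q_l=1$ for even $l$ and $q_l=1+d_l$ for odd $l$. Define $p$ by

$$p_{l+1}=p_l\Big(2-\frac{q_{l+1}}{q_l}\Big)\quad(0\le l\le K-4),\qquad p_{-2}=p_{-1}=0,\qquad\sum_{l\text{ even}}p_l=K,$$

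and define $\bar p$ by (17). Then all $E_l$ and $\bar E_1,\dots,\bar E_{K-2}$ hold. Put

$$F_1(a,V)=\sum_{l\text{ even}}p_l-\sum_{l\text{ odd}}p_l,\qquad F_2(a,V)=\bar p_{-2}-2\bar p_{-3}.$$

We have a pattern for $t=0$ as soon as $F_1=0$.

**Lemma 3.2.** For every sufficiently large even $K$, the map $(F_1,F_2)$ has a zero with nonsingular Jacobian at which

- $p_0,\dots,p_{K-3}$, $\ q_0,\dots,q_{K-2}$ and $\bar p_0,\dots,\bar p_{K-2}$ are positive;
- $\bar p_{l+1}<2\bar p_l$ for $1\le l\le K-4$;
- $2\bar p_0<\bar p_{-2}$.

P r o o f. Let $\varphi(z)=1-2z^2/(1+z)$. For odd $j$ with $1\le j\le K-3$, we have

$$p_j=(1-d_j)p_{j-1},\qquad p_{j+1}=\varphi(d_j)p_{j-1}.$$

Hence $p_l=\varphi(a)p_0(1+O(1/K))$ uniformly for $2\le l\le K-4$, and $p_{-3}=\frac32p_{-4}$. As $K\to\infty$,

$$\frac{F_1}{p_0}=\frac1{p_0}\sum_{j\text{ odd}}d_jp_{j-1}\ \longrightarrow\ a+\varphi(a)\Big(V-\frac12\Big),$$

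$$\frac{F_2}{p_0}=\frac1{p_0}\sum_{j\text{ odd}}d_j(2p_{j-3}-p_{j-2})\ \longrightarrow\ \varphi(a)(V-1).$$

The convergence is uniform in a complex neighborhood of $(-1/3,1)$, so the derivatives converge too. We have $\varphi(-1/3)=2/3$ and $\varphi'(-1/3)=5/2$. The limit map thus vanishes at $(-1/3,1)$, with Jacobian determinant $\frac94\cdot\frac23\ne0$. Consequently, for large $K$, the map $(F_1,F_2)$ has a nonsingular real zero that tends to $(-1/3,1)$.

At this zero, the normalization of $p$ gives $p_0\to3$. Then (17) gives

$$\bar p_l=\tfrac13p_{l+1}+p_{l-1}+\tfrac12p_{l-3}-2+o(1),$$

uniformly in $l$. The resulting limits are listed in the Table, and they satisfy all the required inequalities strictly. □

**Table.** The pattern for $t=0$ as $K\to\infty$.

| $l$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5,\dots,K-5$ | $-4$ | $-3$ | $-2$ | $-1$ |
|---|---|---|---|---|---|---|---|---|---|---|
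| $p_l$ | 3 | 4 | 2 | 2 | 2 | 2 | 2 | 3 | 0 | 0 |
| $q_l$ | 1 | 2/3 | 1 | 1 | 1 | 1 | 1 | 1/2 | 1 | 0 |
| $\bar p_l$ | 5/6 | 5/3 | 8/3 | 13/6 | 8/3 | 5/3 | 2 | 1 | 2 | 0 |
| $\bar q_l$ | 1 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |

From now on $K$ is fixed as in Lemma 3.2. It is an absolute constant. We next perturb this pattern to a positive one.

**Lemma 3.3.** There are $\kappa,t_0>0$, depending only on $\sigma$, such that every $t\in(0,t_0]$ has a pattern with

$$p,q,\bar p,\bar q>0,\qquad q_{-1}<\tfrac12q_{-2},\qquad\bar p_{-1}<\tfrac12\bar p_{-2},$$

for which

$$\prod_{i=0}^{n-1}\frac{x_i^ks_i^k}{\mu_g^k}=\kappa t^3\qquad\text{for all }k.$$

P r o o f. Introduce four small parameters $\nu,\eta,\xi,\bar\xi$, and set

$$t=\nu\eta,\qquad p_{-2}=\xi t,\qquad\bar q_0=1,\qquad\bar q_l=\nu r_l\ \ (1\le l\le K-1),$$

where $r_1=1$ and $r_{-2}=\bar\xi\eta$. The coefficients $d_1,\dots,d_{K-5}$ depend on $(a,V)$ as before, but $d_{-3}$ and $d_{-1}$ are now free. Eliminate $\bar p$ and $q$ by (17), and cancel the factor $\nu$ in $\bar E_1,\dots,\bar E_{K-2}$.

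Together with (18) and the $E_l$, this gives $2K$ polynomial equations. The $2K$ unknowns are $a,V,d_{-3},d_{-1}$, the remaining $K-1$ entries of $p$, and the remaining $K-3$ entries of $r$. When all four parameters vanish, we solve the equations in the following order.

1. $E_{-2}$ gives $p_{-1}=0$. Then $E_{-1}$ and $E_{-3}$ become $p_0(1+d_{-1})=0$ and $p_{-3}(1+2d_{-3})=0$, which determine $d_{-1}$ and $d_{-3}$.
2. $E_0,\dots,E_{K-4}$ and the even sum in (18) determine $p$ as the function of $(a,V)$ defined above.
3. $\bar E_l$ gives $r_{l+1}=r_l(2-\bar p_{l+1}/\bar p_l)$ for $1\le l\le K-4$, and $\bar E_{-2}$ gives $r_{-1}=0$.
4. The odd sum in (18) and $\bar E_{-3}$ become $F_1=0$ and $r_{-3}F_2=0$.

At the zero from Lemma 3.2, the numbers $r_1,\dots,r_{K-3}$ are positive. Every pivot in this elimination is nonzero, and the final $2\times2$ Jacobian is nonsingular. By the implicit function theorem, we obtain patterns depending smoothly on $(\nu,\eta,\xi,\bar\xi)$ near zero.

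For small positive parameters, all entries of $p,q,\bar p,\bar q$ with index other than $-1$ are positive. For the four remaining entries, the equations $E_{-2}$, $E_{-1}$, $\bar E_{-2}$ and $\bar E_{-1}$ give

$$\frac{p_{-1}}t=\frac{1+\xi\big((2-\alpha_0)q_{-2}-\rho_0q_{-1}\big)}{q_{-2}},\qquad\frac{q_{-1}}t=\frac{2-\rho_1q_0\,p_{-1}/t}{p_0-(2-\alpha_1)p_{-1}},$$

$$\frac{\bar q_{-1}}t=\frac{2+\bar\xi\big((2-\alpha_1)\bar p_{-2}-\bar p_{-1}\big)}{\rho_1\bar p_{-2}},\qquad\frac{\bar p_{-1}}t=\frac{1-\bar p_0\,\bar q_{-1}/t}{\rho_0-(2-\alpha_0)\bar q_{-1}}.$$

Here $\bar E_{-1}$ holds by Lemma 3.1. These quotients extend continuously to a neighborhood of the zero parameter vector. Their values at zero are

$$1,\qquad\frac1{p_0},\qquad\frac2{\bar p_{-2}},\qquad1-\frac{2\bar p_0}{\bar p_{-2}},$$

all positive by Lemma 3.2. This proves the asserted inequalities for all small positive parameters.

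By (16), the product in the statement equals

$$\xi\,t^3\nu^{K/2-1}f_0\quad(k\text{ even}),\qquad\qquad\bar\xi\,t^3\nu^{K/2-2}f_1\quad(k\text{ odd}),$$

where $f_0$ and $f_1$ are continuous positive functions of the parameters near zero. Fix $\nu\in(0,1)$ so small that everything above is valid on $[0,\nu]^4$. Let $\kappa=\nu^{K/2}\min\{f_0,f_1\}$, with the minimum taken over this cube. For each $\eta\in(0,\nu]$, the continuous map

$$(\xi,\bar\xi)\longmapsto\Big(\frac\kappa{\nu^{K/2-1}f_0},\ \frac\kappa{\nu^{K/2-2}f_1}\Big)$$

sends $[0,\nu]^2$ into $(0,\nu]^2$. By Brouwer's theorem it has a fixed point, and there both products equal $\kappa t^3$. The lemma follows with $t_0=\nu^2$. □

**Theorem 3.4.** For every $\sigma\in(0,1)$ there are $C,\delta_0>0$ with the following property. Let $n>K$ and $\delta\ge\delta_0$, and suppose that the Algorithm uses $\mu=\sigma\mu_g$ whenever $\Psi(w)=\delta$. Then there are a problem (15) and a starting point with $\Psi(w)=\delta$ for which every step is at most $C\exp(-\delta/3)$. On this problem the Algorithm needs at least $\exp(\delta/3)L/(2C)$ iterations.

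P r o o f. Choose $t$ with $\kappa t^3=\exp(-\delta)$, and take the pattern of Lemma 3.3. For large $\delta_0$ we have $t\le t_0$ and $\alpha_k<1/(4\sqrt K)$. By (3), all points (16) have $\Psi=\delta$. In view of Lemma 3.1, it remains to show that $\alpha_k$ is the longest admissible step at point $k$.

Let $f(\alpha)$ be the value of $\Psi$ after a step $\alpha\ge0$ from this point. The components with $i\ge K$ keep $w_i=1$, so

$$f(\alpha)=K\log\big((1-\alpha+\alpha\sigma)\mu_g^k\big)-\sum_{i<K}\big(\log(x_i^k+\alpha\Delta x_i)+\log(s_i^k+\alpha\Delta s_i)\big).$$

In the step $\alpha_k$, some variable with $i<K$ loses more than half of its value. For even $k$ this follows from $q_{-1}<q_{-2}/2$, and for odd $k$ from $\bar p_{-1}<\bar p_{-2}/2$. Hence all strictly feasible steps are smaller than $2\alpha_k$, and on their range

$$f''(\alpha)\ge\frac1{4\alpha_k^2}-4K>0.$$

Since $f(0)=f(\alpha_k)=\delta$, the admissible steps form exactly the interval $[0,\alpha_k]$.

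The Algorithm therefore generates (16), and $\alpha_k\le C\exp(-\delta/3)$ with $C=2\kappa^{-1/3}/\sigma$. Each iteration multiplies the gap by $\rho_k\ge\exp(-2\alpha_k)$, which gives the iteration bound. □

**Corollary 3.5.** For every $\tau>1$ and all sufficiently large $n$, the adaptive algorithm in the neighborhood $\mu_g\le\tau\mu_h$ satisfies (5).

P r o o f. Let $\delta=n\log\tau$. The upper bound is Theorem 2.6. When $\Psi(w)=\delta$, rule (2) gives $\sigma=1/\tau$, so Theorem 3.4 gives the lower bound. □

## 4. CONCLUDING REMARKS

The negative infinity norm neighborhood in [8] cannot be replaced by the condition $\mu_g\le\tau\mu_h$ without losing polynomial complexity. For the value $\tau=5$ recommended there, the worst case then grows like $5^{n/3}\approx1.71^n$, up to a polynomial factor. For a fixed $\sigma$ and $\delta=\delta(n)\ge1$, Theorems 2.6 and 3.4 show that longest steps in $\mathcal G(\delta)$ have an iteration bound of the form $\mathrm{poly}(n)L$ if and only if $\delta=O(\log n)$. Both proofs apply unchanged if the whole segment of each step is required to lie in the neighborhood.

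Our examples use exact arithmetic, real data depending on $\sigma$ and $\delta$, and a starting point on the boundary of the neighborhood. We have not determined the worst case for starting points on the central path, nor the exact polynomial factor in (5).

## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. *2* (2018), 140–178.

[2] C. Cartis: Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming. Appl. Numer. Math. *59* (2009), 1110–1119.

[3] B. Goujaud, A. Taylor, and A. Dieuleveut: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

[4] M. Kojima, S. Mizuno, and A. Yoshise: An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems. Math. Program. *50* (1991), 331–342.

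[5] S. Mizuno and A. Nagasawa: A primal-dual affine-scaling potential-reduction algorithm for linear programming. Math. Program. *62* (1993), 119–131.

[6] M. Mut and T. Terlaky: A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. Optimization Online, 2014.

[7] Yu. Nesterov: Long-step strategies in interior-point primal-dual methods. Math. Program. *76* (1997), 47–94.

[8] M. Salahi: An adaptive long step interior point algorithm for linear optimization. Kybernetika *46* (2010), 4, 722–729.

[9] K. Tanabe: Centered Newton method for mathematical programming. In: System Modelling and Optimization. Lecture Notes in Control and Information Sciences 113, pp. 197–206. Springer, Berlin 1988.

[10] M. J. Todd and Y. Ye: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. *62* (1996), 233–252.

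[11] L. Tunçel: Constant potential primal-dual algorithms: A framework. Math. Program. *66* (1994), 145–159.

[12] S. J. Wright: Primal-Dual Interior-Point Methods. SIAM, Philadelphia 1997.
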